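# A Direct Proof of Covering for Set-Valued Mappings under Gfrerer Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract** Izmailov and Jelitte recently stated a covering theorem for set-valued mappings with locally closed graph that are Gfrerer regular relative to a direction $(w,0)$ with $w\neq0$. We give a short direct proof, based on one use of the regularity inequality and the triangle inequality. It needs no closedness assumption, yields explicit constants, and locates the solutions more precisely. The theorem is obtained exactly as stated when $\|w\|<1$. When $\|w\|\ge1$, the printed statement is false. For every $w\ne0$, we show that it holds with the radius $t$ of the region containing the solutions replaced by $Lt$, for any $L>\|w\|$, and that this range of $L$ cannot be enlarged in general.

**Keywords** Generalized Equation · Covering · Gfrerer Regularity · Directional Neighborhood

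**Mathematics Subject Classification (2010)** 47H04 · 49J53 · 49K40 · 90C31

## 1 Introduction

Let $\bar u$ solve the *generalized equation*

$$S(u)\ni\bar y, \tag{1}$$

where $S:\mathbb R^n\rightrightarrows\mathbb R^m$ is a set-valued mapping. A *covering* result identifies right-hand sides near $\bar y$ for which (1) remains solvable, and tells where a solution can be found. Covering at a linear rate around $(\bar u,\bar y)$ is equivalent to metric regularity. This classical fact goes back to [4,3,10], and the survey [6] gives its history.

When metric regularity fails, a smooth mapping may still cover balls of radius of order $t^2$ centered on a curve with parameter $t$. Results of this kind were obtained under 2-regularity conditions in [1,2], and higher-order ones appear in [11]. For general set-valued mappings, a counterpart of 2-regularity was introduced by Gfrerer [5]; see also [9].

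The main result of Izmailov and Jelitte [7, Theorem 3], which they trace to the thesis [8], reads as follows in the notation of Section 2. Suppose that the graph of $S$ is closed around $(\bar u,\bar y)$, and that $S$ is Gfrerer regular there relative to $(w,0)$ with $w\ne0$. Then, for every $\alpha>0$, there exist $\sigma,\rho,\gamma,\tau>0$ with

$$\big[S(\bar u+t(w+\sigma\mathbb B))\cap(\bar y+\rho t\mathbb B)\big]+\gamma t^2\mathbb B\subset S(K_{t,\alpha}(\bar u;w))\qquad\forall t\in[0,\tau]. \tag{2}$$

The proof in [7] argues by contradiction, using sequences and nearest points in the sets $S^{-1}(y)$.

The purpose of this note is to give a simpler, direct proof. One correction to the statement is necessary. The set $K_{t,\alpha}(\bar u;w)$ lies within distance $t$ of $\bar u$, whereas the solutions are found near $\bar u+tw$. As a result, (2) can fail whenever $\|w\|\geq1$, even for $S(u)=\{\|u\|^2\}$. We therefore prove, for all $w\neq0$ and without closedness, the inclusion with right-hand side $S(\bar u+t(w+\alpha\mathbb B))$. It gives (2) verbatim for $\|w\|<1$, and (2) with $K_{Lt,\alpha}$ in place of $K_{t,\alpha}$ for arbitrary $w\ne0$ and $L>\|w\|$.

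Section 2 fixes the definitions. Section 3 contains the theorem and its proof, the counterexample, and a square-root estimate for solutions. In Section 4, we compare the argument with earlier ones.

## 2 Basic Definitions

Norms are Euclidean, $\mathbb B$ is the closed unit ball, and $\operatorname{dist}[\xi,A]:=\inf_{\zeta\in A}\|\xi-\zeta\|$, with $\inf\varnothing:=+\infty$. We write $\operatorname{gph}S:=\{(u,y)\mid y\in S(u)\}$, $S^{-1}(y):=\{u\mid y\in S(u)\}$, and $S(A):=\bigcup_{u\in A}S(u)$. For $\varepsilon\ge0$ and $\delta>0$, the *directional neighborhood* of a point $\xi$ relative to $\eta$ is

$$K_{\varepsilon,\delta}(\xi;\eta):=\xi+\big(\operatorname{cone}(\eta+\delta\mathbb B)\cap\varepsilon\mathbb B\big),$$

where $\operatorname{cone}(A):=\{s\zeta\mid s\ge0,\ \zeta\in A\}$.

The following notion is due to Gfrerer [5, Definition 1]. We use it in the form given in [7, Definition 1(a)].

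**Definition 1** The mapping $S$ is *Gfrerer regular* at $(\bar u,\bar y)\in\operatorname{gph}S$ relative to $(w,\eta)$ if, for some $\varepsilon,\delta,c>0$, the estimate

$$\operatorname{dist}[u,S^{-1}(y)]\cdot\|u-\bar u\|\le c\cdot\operatorname{dist}[y,S(u)] \tag{3}$$

holds whenever

$$(u,y)\in K_{\varepsilon,\delta}((\bar u,\bar y);(w,\eta))\quad\text{and}\quad\operatorname{dist}[y,S(u)]\le\delta\|u-\bar u\|^2. \tag{4}$$

## 3 Main Covering Result

At distance of order $t$ from $\bar u$, estimate (3) allows a residual of size $rt^2$ to be removed by a step of order $rt$. The proof below is this observation with the constants written out.

**Theorem 1** *Let $S:\mathbb R^n\rightrightarrows\mathbb R^m$ be Gfrerer regular at $(\bar u,\bar y)\in\operatorname{gph}S$ relative to $(w,0)$, where $w\ne0$. Then, for any $\alpha>0$, there is $r>0$ such that*

$$\big[S(\bar u+t(w+r\mathbb B))\cap(\bar y+rt\mathbb B)\big]+rt^2\mathbb B\subset S(\bar u+t(w+\alpha\mathbb B))\qquad\forall t\in[0,r]. \tag{5}$$

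*Given any $L>\|w\|$, the same assertion holds with $S(K_{Lt,\alpha}(\bar u;w))$ on the right-hand side. In particular, if $\|w\|<1$, then (2) holds with $\sigma=\rho=\gamma=\tau=r$.*

*Proof* By translation, assume $\bar u=0$ and $\bar y=0$. With $\varepsilon,\delta,c$ from Definition 1 and $a:=\|w\|/2$, take

$$0<r<\min\left\{1,\ a,\ \frac\delta3,\ \frac{\varepsilon}{\|w\|+\delta},\ \delta a^2,\ \frac{\alpha}{1+c/a}\right\}. \tag{6}$$

For $t=0$, (5) just says $0\in S(0)$. Let $t\in(0,r]$, and let $y$ belong to the left-hand side of (5). Then there is $u$ with

$$\|u-tw\|\le rt,\qquad \|y\|\le rt+rt^2\le2rt,\qquad \operatorname{dist}[y,S(u)]\le rt^2.$$

By (6), we have $\|u\|\ge at$, and the pair $(u,y)$ satisfies (4):

$$(u,y)\in t\big((w,0)+\delta\mathbb B\big)\subset\varepsilon\mathbb B,\qquad \operatorname{dist}[y,S(u)]\le\delta a^2t^2\le\delta\|u\|^2.$$

Hence, the triangle inequality and (3) give

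$$\operatorname{dist}[tw,S^{-1}(y)]\le\|tw-u\|+\frac{c\cdot\operatorname{dist}[y,S(u)]}{\|u\|}\le\Big(1+\frac ca\Big)rt<\alpha t.$$

As the last inequality is strict, $S^{-1}(y)$ meets $t(w+\alpha\mathbb B)$, which proves (5).

For the second assertion, apply (5) with $\alpha':=\min\{\alpha,L-\|w\|\}$ in place of $\alpha$, and note that $t(w+\alpha'\mathbb B)\subset K_{Lt,\alpha}(0;w)$. For the third, take $L=1$. □

The condition $L>\|w\|$ is sharp for every $w\neq0$, even for a smooth single-valued mapping.

**Example 1** Let $m=1$, $S(u):=\{\|u\|^2\}$, and $(\bar u,\bar y):=(0,0)$, and fix any $w\ne0$. The graph of $S$ is closed. If $\operatorname{dist}[y,S(u)]\le\|u\|^2$, then $y\ge0$, and

$$\operatorname{dist}[u,S^{-1}(y)]\cdot\|u\|=\big|\|u\|-\sqrt y\big|\cdot\|u\|\le\big|\|u\|^2-y\big|=\operatorname{dist}[y,S(u)].$$

Thus, $S$ is Gfrerer regular at $(0,0)$ relative to $(w,0)$, with $\varepsilon=\delta=c=1$.

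For any $\sigma,\rho,\gamma>0$ and $0<t\le\rho/\|w\|^2$, the left-hand side of (2) contains $(\|w\|^2+\gamma)t^2$. On the other hand, $S(K_{Lt,\alpha}(0;w))\subset[0,L^2t^2]$ for all $L,\alpha>0$. So no choice of constants gives the inclusion when $L\le\|w\|$. Taking $L=1$ shows that (2) fails for every $w$ with $\|w\|\ge1$. □

**Remark 1** The proof of Theorem 1 works unchanged in arbitrary normed spaces, with any product norm satisfying $\|(u,y)\|\le\|u\|+\|y\|$. It also applies to regularity of any order $q\ge1$, meaning that $\|u-\bar u\|$ carries the exponent $q-1$ in (3) and $q$ in (4). In that case, (5) holds with $t^q$ in place of $t^2$, after replacing $a^2$ by $a^q$ and $c/a$ by $c/a^{q-1}$ in the proof. □

The correction of the radius does not affect the square-root estimate of [7, Corollary 1]. We derive it here directly under Gfrerer regularity. This is not needed for Theorem 1.

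**Corollary 1** *Under the assumptions of Theorem 1, let $x\in\mathbb R^m$ satisfy*

$$\forall t_k\searrow0\ \ \exists(w^k,x^k)\to(w,x):\qquad\bar y+t_k^2x^k\in S(\bar u+t_kw^k)\quad\forall k\in\mathbb N. \tag{7}$$

*Then, for any $\alpha>0$, there are $\varepsilon',\beta,c',\tau>0$ such that*

$$\operatorname{dist}\big[\bar u,S^{-1}(z)\cap K_{\tau,\alpha}(\bar u;w)\big]\le c'\sqrt{\|z-\bar y\|}\qquad\forall z\in K_{\varepsilon',\beta}(\bar y;x).$$

*Proof* Let $r$ be as in (5). Put $\beta:=r/2$ if $x=0$, and $\beta:=\min\{r,\|x\|\}/2$ otherwise. For all sufficiently small $t>0$, there is $x_t\in x+(r/2)\mathbb B$ with $\bar y+t^2x_t\in S(\bar u+t(w+r\mathbb B))$, since a sequence of exceptional values $t_k\searrow0$ would violate (7). Moreover, $x+\beta\mathbb B\subset x_t+r\mathbb B$, and $t^2\|x_t\|\le rt$ for small $t$. Therefore, (5) provides $t_0>0$ with

$$\bar y+t^2(x+\beta\mathbb B)\subset S(\bar u+t(w+\alpha\mathbb B))\qquad\forall t\in[0,t_0]. \tag{8}$$

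Put $\varepsilon':=\beta t_0^2$. By the choice of $\beta$, any $z\in K_{\varepsilon',\beta}(\bar y;x)$ can be written as $\bar y+t^2\xi$ with $t\ge0$, $\xi\in x+\beta\mathbb B$, and $\|\xi\|\ge\beta$. Then $t\le\sqrt{\|z-\bar y\|/\beta}\le t_0$, so (8) yields a point of $S^{-1}(z)$ in $\bar u+t(w+\alpha\mathbb B)$. The claim follows with $\tau:=(\|w\|+\alpha)t_0$ and $c':=(\|w\|+\alpha)/\sqrt\beta$. □

## 4 Discussions

The closest earlier argument is the proof of [7, Theorem 3], and its central step is retained here: (3) is applied to a point $u$ near $\bar u+tw$ and a perturbation $y$ of a value of $S$ at $u$. That proof negates the assertion, extracts sequences $\gamma_k,t_k,\eta^k,x^k,v^k$, and verifies (4) for large $k$. It then uses closedness to select nearest points $\xi^k\in S^{-1}(y^k)$, and reaches a contradiction through an $o(t_k)$ estimate.

The present proof needs no contradiction, sequences, limits or nearest points, and it uses one explicit constant instead of four unspecified ones. Apart from checking (4), it consists of a single chain of inequalities. It dispenses with closedness of the graph, and also with closedness of the values of $S^{-1}$, which is mentioned in [7] as a weaker sufficient assumption. According to [7], the thesis [8] contains a different proof. That proof was not available to us, so this comparison concerns [7] only.

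Obtaining a preimage from a strict distance inequality is not a new idea. It is the standard way to pass from regularity to covering for arbitrary mappings between metric spaces; see the proof of [6, Theorem 2.7]. Right-hand sides of the form used in (5), and the passage from them to Hölder estimates as in Corollary 1, appear in [11, formula (3) and Corollary 2.4], where the inclusion is derived from smoothness and a surjectivity condition.

Finally, the failure of (2) for $\|w\|\ge1$ is only a matter of normalization. The argument in [7] shows that $\xi^k=\bar u+t_kw+o(t_k)$, and infers that $\xi^k$ lies in a directional neighborhood of radius $t_k$. This inference is valid for $\|w\|<1$, and for general $w\neq 0$ once the radius is changed to $Lt_k$ with $L>\|w\|$. As noted in [7, Section 6], the restriction $\|w\|<1$ is imposed in the earlier work [2]. Example 1 shows that it is needed in (2) as well.
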